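# On the Global Validity of Local Convergence Rates for Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for smooth games are often designed by linearizing the dynamics and minimizing a spectral radius over a region of the complex plane. The resulting rates are local, and in minimization they can be wrong globally. We show that for Lipschitz, strongly monotone games they are right. Consider any time-invariant first-order method with $m$ steps of memory and one evaluation per step. If its local rate is $\rho<1$ at condition number $Cm\kappa$, then it converges from every starting point, on every nonlinear game of condition number $\kappa$, at rate $\rho^{0.99}$. The constant $C$ is universal, so the coefficients of the method may be tuned arbitrarily. We also show that the factor $m$ is necessary, already for strongly-convex strongly-concave minimax problems. The price of passing from linear to nonlinear games is therefore exactly $\Theta(m)$.

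## 1 Introduction

Minimax optimization,
$$\min_{\mathbf x}\max_{\mathbf y} f(\mathbf x,\mathbf y),$$
is the basic example of a smooth game. Many algorithms for it come from one recipe: linearize the vector field at the equilibrium, enclose the eigenvalues in a set, and tune the algorithm on that set (Mescheder et al., 2017; Gidel et al., 2019; Azizian et al., 2020). In this way Zhang and Wang (2021) proved that negative momentum has local complexity $\Theta(\kappa^{1.5})$. They asked whether that rate holds globally, and they proposed the Faber polynomials of the eigenvalue region as a route to optimal methods.

The recipe fails in minimization. Polyak's momentum is optimal on quadratics, yet its accelerated tunings cycle on some smooth strongly convex functions (Goujaud et al., 2023). For games, global rates have been obtained one algorithm at a time. Zhang et al. (2021) did this for negative momentum by semidefinite programming. This leaves the general question:

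> *Is the local rate of an algorithm for smooth games also a global rate?*

We show that it is, for every time-invariant method with finite memory and one evaluation per step. One only has to run the eigenvalue test with a Lipschitz constant larger by a factor $\mathcal O(m)$, where $m$ is the memory (Theorem 1). The field need not be differentiable, and the bound is non-asymptotic and free of the dimension.

The factor does not depend on the coefficients of the method. This matters because optimal tunings may degenerate as $\kappa$ grows. The best negative momentum parameter tends to $-1$, and the method does not converge on bilinear games at all. Our theorem needs no small-step limit, no sign condition and no spectral gap beyond the rate itself. A second question follows:

> *Must the loss grow with the memory?*

It must, and linearly. We construct a method of memory $m$ that passes the eigenvalue test with a margin of order $m$ and is still trapped in a cycle on a nonlinear minimax problem (Theorem 2).

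**Table 1.** When a local rate implies a global one.

| Problems | Methods | Loss in $L$ | Reference |
|---|---|---|---|
| Strongly convex minimization | Polyak momentum | no constant suffices | Goujaud et al. (2023) |
| Strongly monotone games | GDA, OGDA, negative momentum | analyzed case by case | Zhang et al. (2021) |
| Strongly monotone games | all stationary methods of memory $m$ | $\Theta(m)$ | **Theorems 1 and 2** |

**Organization.** Section 2 defines the methods and their rates. Section 3 shows that a monotone field almost commutes with suitable linear filters, and constructs such filters. Section 4 states the main results. Sections 5 and 6 discuss earlier work and limitations. The appendices contain complete proofs.

## 2 Preliminaries

**Notation.** Vectors are bold, and $\|\cdot\|$ is the Euclidean norm. We write $x_+$ and $x_-$ for the positive and negative parts of $x$. On the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, the arc distance is $|x-y|$. The symbol $\int_{\mathbb T}$ denotes the average over $\mathbb T$, while integrals written with $dx$ are not normalized. For $\phi(\theta)=\sum_k\phi_ke^{ik\theta}$ we put $\|\phi\|_{\ell^1}=\sum_k|\phi_k|$.

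### 2.1 Variational Inequality Formulation

For $0<\mu\le L$, let $\mathcal F(\mu,L)$ be the class of maps $F:\mathbb R^d\to\mathbb R^d$, in any dimension, that satisfy the following two assumptions.

**Assumption 1 (Strongly Monotone).** $(F(\mathbf z)-F(\mathbf z'))^\top(\mathbf z-\mathbf z')\ge\mu\|\mathbf z-\mathbf z'\|^2$ for all $\mathbf z,\mathbf z'$.

**Assumption 2 (Lipschitz).** $\|F(\mathbf z)-F(\mathbf z')\|\le L\|\mathbf z-\mathbf z'\|$ for all $\mathbf z,\mathbf z'$.

We seek the unique zero $\mathbf z^*$ of $F$, and we write $\kappa=L/\mu$. An $L$-smooth, $\mu$-strongly-convex strongly-concave $f$ gives the field $F=(\nabla_{\mathbf x}f,-\nabla_{\mathbf y}f)\in\mathcal F(\mu,L)$. The eigenvalues of the linear members of the class fill the set
$$\hat K(\mu,L)=\{\lambda\in\mathbb C:\ \Re\lambda\ge\mu,\ |\lambda|\le L\}.$$

### 2.2 Stationary First-order Methods

**Definition 1.** A *stationary method* is given by real numbers $h_1,h_2,\dots$ and generates
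$$\mathbf z_t=\mathbf z_0-\sum_{k=1}^t h_kF(\mathbf z_{t-k}).\tag{1}$$
Its *transfer function* is $G(w)=\sum_{k\ge1}h_kw^k$. It has *memory at most $m$* if $G=B/A$ for coprime polynomials of degree at most $m$ with $A(0)=1$.

When $A(1)=0$, this is the $m$-step recurrence $\sum_ka_k\mathbf z_{t-k}=-\sum_kb_kF(\mathbf z_{t-k})$ started from rest. For example,
$$G(w)=\frac{\eta w(1+\alpha-\alpha w)}{(1-w)(1-\beta w)}$$
describes the query points of gradient descent-ascent (GDA) with momentum $\beta$ and extrapolation $\alpha$. This family has memory two. It contains optimistic GDA (OGDA) and negative momentum. Complex momentum (Lorraine et al., 2022) has memory three.

### 2.3 Local and Global Convergence

On the field $F(z)=\lambda z$, method (1) produces $z_t=p_t(\lambda)z_0$, where
$$P_\lambda(w):=\sum_{t\ge0}p_t(\lambda)w^t=\frac1{(1-w)(1+\lambda G(w))}.\tag{2}$$

**Definition 2.** The *local rate* of a method is
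$$\rho_{\rm loc}(\mu,L)=\sup_{\lambda\in\hat K(\mu,L)}\ \limsup_{t\to\infty}|p_t(\lambda)|^{1/t}.$$
Its *global rate* $\rho_{\rm glob}(\mu,L)$ is the infimum of all $\rho$ for which some constant $D$ gives $\|\mathbf z_t-\mathbf z^*\|\le D\rho^t\|\mathbf z_0-\mathbf z^*\|$ for every $F\in\mathcal F(\mu,L)$, $\mathbf z_0$ and $t$.

For an $m$-step recurrence, $\rho_{\rm loc}$ is the worst spectral radius of the companion matrix. This is the quantity that Zhang and Wang (2021) minimize. Taking $F(z)=\lambda z$ on $\mathbb C=\mathbb R^2$ shows that $\rho_{\rm loc}\le\rho_{\rm glob}$.

## 3 Filter-based Analysis of Monotone Fields

A linear field treats each frequency of a trajectory separately. A nonlinear field can move energy into frequencies that the method amplifies. This section bounds that transfer.

Fix $\rho,\tau\in(0,1)$ and put
$$r=\rho^{-\tau}>1,\qquad\delta=1-\rho.$$
The letters $C,c$ denote positive constants that depend only on $\tau$. Let $M$ be monotone and $L$-Lipschitz, with $M(\mathbf 0)=\mathbf 0$.

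The first lemma says that $M$ can be far from affine only where it is strictly monotone. It combines the transportation formula of Burachik et al. (1999) with the Lipschitz bound.

**Lemma 1.** *Every bounded random vector $Z$ satisfies*
$$\|\mathbb EM(Z)-M(\mathbb EZ)\|^2\le4L\big(\mathbb E[M(Z)^\top Z]-(\mathbb EM(Z))^\top\mathbb EZ\big).$$

For a sequence indexed by $\mathbb Z$, define
$$\hat{\mathbf z}(\theta)=\sum_t\mathbf z_tr^te^{it\theta},\qquad\|\mathbf z\|_r^2=\sum_tr^{2t}\|\mathbf z_t\|^2=\int_{\mathbb T}\|\hat{\mathbf z}\|^2.$$
For a real function $\phi$ on $\mathbb T$, let $\tilde\phi(\theta)=\sum_k\phi_kr^{-|k|}e^{ik\theta}$ be its Poisson integral at radius $1/r$.

**Lemma 2 (Filtered Lipschitz Inequality).** *Suppose $\mathbf z_t=\mathbf 0$ for $t<0$ and $\|\mathbf z\|_r<\infty$. Put $\mathbf g_t=M(\mathbf z_t)$ and $\Pi=\int_{\mathbb T}(\Re\langle\hat{\mathbf g},\hat{\mathbf z}\rangle)_+$. Then every real $\phi$ with $\|\phi\|_{\ell^1}<\infty$ satisfies*
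$$\int_{\mathbb T}\tilde\phi^2\|\hat{\mathbf g}\|^2\le2L^2\int_{\mathbb T}\tilde\phi^2\|\hat{\mathbf z}\|^2+64L\|\phi\|_{\ell^1}^2\,\Pi.$$

The Lipschitz bound thus holds on a band of frequencies, at a cost quadratic in the $\ell^1$ norm of the filter. To obtain a total cost linear in $m$, we use $\mathcal O(m)$ filters of bounded norm. They come from the next lemma, whose constants are absolute.

**Lemma 3 (Covering).** *Let $u\in C^1(\mathbb T)$ be real, $0<\epsilon\le1$ and $V\ge1$. Suppose that*
$$|u'|\le\frac1\epsilon,\qquad\int|u'|\,dx\le V,\qquad\iint\frac{|u(x)-u(y)|^2}{|x-y|^2}\,dx\,dy\le V.\tag{3}$$
*Then there are at most $CV$ functions $\phi_j:\mathbb T\to[0,1]$, supported in $\{u\ge0\}$ and with $\|\phi_j\|_{\ell^1}\le6$, such that every point of $\{u\ge\frac12\}$ lies in an arc of length at least $c\epsilon$ on which some $\phi_j$ equals $1$.*

As we will see, the eigenvalue test produces a function $H$ satisfying condition (4) below. The frequencies that the method amplifies are those with $\Re H<0$. The following weight covers them and is small wherever $H$ is large.

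**Lemma 4 (Frequency Weight).** *Let $H$ be rational of degree at most $m$ and analytic in $|w|<1/\rho$, with $H(0)=0$. Suppose that at every point of this disc*
$$\Re H(w)>0\quad\text{or}\quad|H(w)|<1/R.\tag{4}$$
*Then there are at most $Cm$ functions $\phi_j:\mathbb T\to[0,1]$ with $\|\phi_j\|_{\ell^1}\le6$ such that $W=\sum_j\tilde\phi_j^2$ and $H=H(re^{i\theta})$ satisfy:*

1. $(\Re H)_-\le CW/R$;
2. $W|H|^2\le CW/R^2+Cm(\Re H)_+/R$;
3. $1\le CW+CR(\Re H)_+/\delta$;
4. $|H|\le C/(R\delta)$.

## 4 Global Validity of Local Rates

**Theorem 1 (Local Rates Are Global).** *For every $\tau\in(0,1)$ there is a constant $C$, depending only on $\tau$, with the following property. Suppose that a stationary method of memory at most $m$ satisfies*
$$\rho_{\rm loc}(\mu,CmL)\le\rho\qquad\text{for some }\rho\in(0,1).$$
*Then for every $F\in\mathcal F(\mu,L)$, every $\mathbf z_0$ and every $t\ge0$,*
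$$\|\mathbf z_t-\mathbf z^*\|\le\frac C{(1-\rho)^4}\,\rho^{\tau t}\,\|\mathbf z_0-\mathbf z^*\|.\tag{5}$$

*Proof sketch.* Move the term $\mu\mathbf z$ from the field into the method. The trajectory then solves $\hat{\mathbf z}=\hat{\mathbf f}-H\hat{\mathbf g}$, where $\mathbf f$ is a transient and $H$ satisfies (4) with $R$ a large multiple of $mL$. Apart from the transient, $\Pi$ comes only from frequencies with $\Re H<0$. It is therefore at most $1/R$ times the energy of $\mathbf g$ at those frequencies. Lemmas 2 and 4 bound that energy by $\mathcal O(mL\Pi)$. For large $R/(mL)$, the two estimates together leave only the transient. ∎

With $\tau=\frac12$, the theorem shows that optimal tuning can be done on linear problems. For a family of methods, let $N_{\rm loc}(\kappa)$ be the infimum over the family of $1/(1-\rho_{\rm loc}(1,\kappa))_+$. Define $N_{\rm glob}(\kappa)$ in the same way.

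**Corollary 1.** *Every family of stationary methods of memory at most $m$ satisfies*
$$N_{\rm loc}(\kappa)\le N_{\rm glob}(\kappa)\le2N_{\rm loc}(Cm\kappa),$$
*with $C$ universal. In particular, a local complexity $\Theta(\kappa^p)$ is also the global complexity.*

For momentum, Zhang and Wang (2021, Theorem 2) show that $N_{\rm loc}(\kappa)=\Theta(\kappa^{1.5})$. The global rate of Zhang et al. (2021) is therefore a special case of Corollary 1.

The proof also covers Faber iterations, whose memory is in general unbounded. Let $K\not\ni0$ be compact, convex and symmetric about the real axis, with nonempty interior. Its asymptotic convergence factor $\rho(K)$ is the number for which a conformal map $\Psi$ takes the disc $|w|<1/\rho(K)$ onto the complement of $K$ in the sphere, with $\Psi(0)=\infty$ and $\Psi(1)=0$. The *Faber iteration* is the stationary method with $G=-1/\Psi$. It attains the optimal rate $\rho(K)$ on linear problems with spectrum in $K$ (Eiermann et al., 1985).

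**Corollary 2.** *For every $\tau\in(0,1)$ there is a constant $C$ such that, if $K\supset\hat K(\mu,CL)$, the Faber iteration of $K$ satisfies (5) on $\mathcal F(\mu,L)$ with $\rho=\rho(K)$.*

For general methods, the factor $m$ cannot be improved.

**Theorem 2 (Linear Loss Is Necessary).** *There is a universal $c>0$ with the following property. For every $m\ge18$ there are numbers $0<\mu<L$, a stationary method of memory at most $m$, and an $L$-smooth, $\mu$-strongly-convex strongly-concave $f$ such that:*

1. *$\rho_{\rm loc}(\mu,cmL)<1$;*
2. *from some starting point, the iterates (1) on $f$ approach a nonconstant periodic orbit.*

*Proof sketch.* We replace the unit delay of OGDA by an all-pass filter with $n\asymp m$ narrow resonances. The new method still converges on every linear problem with $\Re\lambda>0$ and $|\lambda|\le1/(3\eta)$. We place the resonances at lacunary multiples of one frequency. A lacunary trigonometric polynomial cannot concentrate on a small set. This yields a smooth convex function that is strongly convex along the resonant frequencies and is bounded by the squared $L^1$ norm. Its partial Legendre transform is an $\mathcal O(1)$-smooth game. Along one periodic orbit, that game multiplies each resonant frequency by $\Omega(n)$, which sustains the cycle. ∎

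## 5 Related Works

The analysis of linear iterations through sets in the complex plane is classical (Eiermann et al., 1985). Azizian et al. (2020) and Zhang and Wang (2021) applied it to games. Shugart and Altschuler (2025) computed the leading constant of the optimal linear rate by conformal mapping. Xue and Bailey (2026) transfer rates of finite-memory rules from scalar games to network zero-sum games. These results concern linear dynamics or local convergence.

The closest global result is that of Zhang et al. (2021). They adapt the integral quadratic constraints of Megretski and Rantzer (1997) and Lessard et al. (2016) to games. Their constraints compare two points at a time, and they certify each method through its own semidefinite program. Such constraints do not characterize $\mathcal F(\mu,L)$ on finite sets (Ryu et al., 2020). Lemma 2 also uses the field at points that the method never visits. Krivchenko et al. (2026) and Shugart et al. (2026) use stronger inequalities for convex-concave functions to analyze particular alternating methods.

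Whether linear stability implies nonlinear stability is the problem of Kalman (1957). The answer is positive when the class is described by a single disc or half-plane. This is the circle criterion (Zames, 1966) and, for multistep methods, the theorem of Dahlquist (1978). It does not give Theorem 1. A disc that contains $\hat K(\mu,L)$ and avoids the left half-plane has diameter $\Omega(\kappa L)$ for large $\kappa$, so that route loses a factor $\kappa$. Stability on a half-disc appears in the linear theory of Kreiss and Wu (1993).

Several of our tools have earlier sources. Noncausal filters with $\ell^1$ bounds go back to Zames and Falb (1968). The continuation step in Appendix B.1 follows Megretski and Rantzer (1997). The counterexample uses the partial inverse of Spingarn (1983), the all-pass substitution of Constantinides (1970), and the classical fourth-moment bound for lacunary series. Like the cycles of Goujaud et al. (2023), it is an orbit of a rotation.

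## 6 Discussion

For stationary methods of bounded memory, a scalar root computation determines the global complexity on strongly monotone games, up to a constant factor in the condition number. The constants in our proofs are large. The results settle the dependence on $\kappa$ and $m$, but they do not give practical step sizes.

The theorem treats unconstrained problems and simultaneous updates, with the same rule at every evaluation. It does not cover extragradient or alternating methods. Methods with several stages would need a further hypothesis. Such a method can add any multiple of $F(\mathbf z)+F(\mathbf z')-2F(\frac{\mathbf z+\mathbf z'}2)$ to its update, and no linear test detects that term.

## A Proofs for Section 3

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Put $\bar{\mathbf z}=\mathbb EZ$, $\bar{\mathbf g}=\mathbb EM(Z)$ and $\varepsilon=\mathbb E[M(Z)^\top Z]-\bar{\mathbf g}^\top\bar{\mathbf z}$. Averaging $(M(Z)-M(\mathbf v))^\top(Z-\mathbf v)\ge0$ gives
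$$(\bar{\mathbf g}-M(\mathbf v))^\top(\mathbf v-\bar{\mathbf z})\le\varepsilon\qquad\text{for all }\mathbf v.$$
Take $\mathbf e=\bar{\mathbf g}-M(\bar{\mathbf z})$ and $\mathbf v=\bar{\mathbf z}+\mathbf e/(2L)$. Since $\|M(\mathbf v)-M(\bar{\mathbf z})\|\le\|\mathbf e\|/2$, the left side is at least $\|\mathbf e\|^2/(4L)$. ∎

*Proof of Lemma 2.* Call a sequence $(q_k)_{k\in\mathbb Z}$ *admissible* if $\sum|q_k|\le1$ and $\sum|q_k|r^{2k}\le1$. Then $\sum|q_k|r^k\le1$, so convolution with $q$ is bounded for $\|\cdot\|_r$ and multiplies transforms by $\hat q$. The sequence $\mathbf z$ is bounded because $r>1$.

First let $q\ge0$ be admissible. Apply Lemma 1 to the vector that equals $\mathbf z_{t-k}$ with probability $q_k$, and $\mathbf 0$ with the remaining probability. Multiply by $r^{2t}$ and sum over $t\in\mathbb Z$. Parseval's identity gives
$$\|q*\mathbf g-M(q*\mathbf z)\|_r^2\le4L\int_{\mathbb T}\Big(\sum_kq_kr^{2k}-|\hat q|^2\Big)\Re\langle\hat{\mathbf g},\hat{\mathbf z}\rangle.$$
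By Cauchy–Schwarz, the factor in parentheses lies in $[0,1]$. The right side is therefore at most $4L\Pi$.

If $q$ is real and admissible, apply this bound to $q_+$ and $q_-$. Since $M$ is $L$-Lipschitz, we get $\|q*\mathbf g\|_r\le L\|q*\mathbf z\|_r+4\sqrt{L\Pi}$, and hence
$$\|q*\mathbf g\|_r^2\le2L^2\|q*\mathbf z\|_r^2+32L\Pi.$$
If $q$ is complex, add the inequalities for its real and imaginary parts. As $\mathbf z$ and $\mathbf g$ are real, this gives the same bound with $64$ in place of $32$.

Finally, normalize $\|\phi\|_{\ell^1}=1$ and take $q_k=\phi_kr^{-|k|-k}$. This sequence is admissible, and $\hat q=\tilde\phi$. ∎

### A.2 Proof of Lemma 3

Cut $\mathbb T$ into $N\le CV$ arcs $[x_i,x_{i+1}]$, each of mass between $\frac1{20}$ and $\frac1{10}$ for the measure $(|u'|+1)\,dx$. Their lengths $\ell_i$ lie in $[\epsilon/40,1/10]$, and $u$ varies by at most $\frac1{10}$ on each. It suffices to cover the arcs that meet $\{u\ge\frac12\}$. On these arcs $u\ge\frac25$.

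Let $\psi_h$ be the trapezoid that equals $1$ for $|x|\le h$ and $0$ for $|x|\ge2h$. The triangle $\Delta_h=(1-|x|/h)_+$ has nonnegative Fourier coefficients with sum $1$. Since $\psi_h=2\Delta_{2h}-\Delta_h$, we have $\|\psi_h\|_{\ell^1}\le3$.

**The functions.** Fix an arc to be covered. A translate of $\psi_{\ell_i/4}$ is supported on the arc and equals $1$ on its middle half. We now cover the left quarter. The right quarter is handled by reflection.

Let $h_0$ be the power of two in $(\epsilon/10,\epsilon/5]$. The function $\psi_{h_0}(\cdot-x_i)$ covers $[x_i,x_i+h_0]$. It is supported in $\{u\ge0\}$ because $|u'|\le1/\epsilon$. It remains to cover the arcs
$$I_{i,h}=[x_i+h,x_i+2h],\qquad h\text{ a power of two},\quad h_0\le h\le\ell_i/4.$$
Call the pair $(i,h)$ *blocked* if $u<0$ somewhere on $J_{i,h}=[x_i-4h,x_i-h/2]$.

- For a blocked pair, use $\psi_{h/2}(\cdot-x_i-3h/2)$. It equals $1$ on $I_{i,h}$ and is supported in $[x_i,x_{i+1}]$.
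- For a maximal run $h_1,2h_1,\dots,h_2$ of unblocked scales, use $(\psi_{2h_2}-\psi_{h_1/2})(\cdot-x_i)$. It equals $1$ on every $I_{i,h}$ of the run. Its support lies in the union of $[x_i,x_{i+1}]$ and the arcs $J_{i,h}$ of the run.

These functions have all the required properties. For each $i$, the number of runs exceeds the number of blocked scales by at most one. So it remains to show that there are at most $CV$ blocked pairs.

**Blocked pairs with $u\le\frac15$ throughout $J_{i,h}$.** The rectangle $J_{i,h}\times I_{i,h}$ has area $\frac72h^2$. On it, $|u(x)-u(y)|\ge\frac15$ and $|x-y|\le6h$. It therefore contributes at least $\frac1{300}$ to the double integral in (3). The arcs $I_{i,h}$ have disjoint interiors, so there are at most $300V$ such pairs.

**The other blocked pairs.** Here $u$ varies by more than $\frac15$ on $J_{i,h}$. Hence $J_{i,h}$ contains a point $x_j$ of $X=\{x_1,\dots,x_N\}$, and $h/2\le|x_i-x_j|\le4h$.

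Choose nested sets $X_4\subset X_2\subset X_1\subset X_{1/2}\subset\cdots$, where $X_h$ is a maximal subset of $X$ with mutual distances at least $h$. For $y\in X$, let $h(y)$ be the largest $h$ with $y\in X_h$.

By maximality, $x_i$ and $x_j$ are each at distance less than $h/4$ from a point of $X_{h/4}$. These two points are distinct and less than $8h$ apart, so one of them is not in $X_{8h}$. Call it $y$, and charge the pair $(i,h)$ to it. Then $h/4\le h(y)\le4h$ and $|y-x_i|\le5h$.

A given $y$ allows at most five values of $h$. Each value allows at most three indices $i$, because $\ell_i\ge4h$. So there are at most $15N$ such pairs. ∎

### A.3 Proof of Lemma 4

Concavity gives $\tau\delta\le1-1/r\le\delta$ and $(1-\tau)\delta\le1-\rho r\le\delta$. Put
$$a=R/9,\qquad s=\frac{1-aH}{1+aH},\qquad u(\theta)=\Re s(re^{i\theta}).$$
By (4), $s$ is analytic in $|w|<1/\rho$, and at each point either $|s|<1$ or $|s-1|\le\frac14$. Also $s(0)=1$, and
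$$\Re H=\frac{1-|s|^2}{a|1+s|^2},\qquad|H|\le\frac2{a|1+s|}.\tag{6}$$

**Step 1: the filters.** Since $|s|\le\frac54$, Cauchy's estimate gives $|u'|\le C/\delta$. The function $u$ is a ratio of trigonometric polynomials of degree at most $m$. Unless it is constant, it takes each value at most $2m$ times. Hence $\int|u'|\,dx\le5m$.

Write $s=\sum_ks_kw^k$. By Parseval's identity,
$$\iint\frac{|s(re^{ix})-s(re^{iy})|^2}{|e^{ix}-e^{iy}|^2}\,dx\,dy=4\pi^2\sum_kk|s_k|^2r^{2k}=4\pi\int_{|w|<r}|s'|^2.$$
The last integral is the area of the image, counted with multiplicity. It is at most $\pi(5/4)^2m$. Thus (3) holds with $\epsilon=c\delta$ and $V=Cm$. These two bounds on $V$ are the only use of rationality.

Take the functions $\phi_j$ from Lemma 3. The Poisson kernel at radius $1/r$ is comparable to $\delta/(\delta^2+x^2)$ for $|x|\le\pi$. Let $d(\theta)$ be the distance from $\theta$ to $\{u\ge0\}$, a set that is nonempty because $u$ has mean $1$. Then
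$$W\ge c\ \text{ on }\{u\ge\tfrac12\},\qquad W\le\frac{Cm\,\delta^2}{(\delta+d)^2}\ \text{ on }\mathbb T.\tag{7}$$

**Step 2: lower bounds on $1-|s|$.** Let $|\zeta|=1$ and $\Re\zeta\le\frac23$. By the description of the range of $s$, the harmonic function $v_\zeta=1-\Re(\bar\zeta s)$ is positive in $|w|<1/\rho$. Comparing Poisson kernels of this disc gives the Harnack inequalities
$$v_\zeta(re^{i\theta})\ge c\delta\,v_\zeta(0),\qquad v_\zeta(re^{i\theta})\ge\Big(1+\frac{|\theta-\theta'|}{1-\rho r}\Big)^{-2}v_\zeta(re^{i\theta'}).$$

Suppose $u(\theta)<\frac12$, and write $s=s(re^{i\theta})$. Then $|s|<1$. If $|s|\ge\frac34$, the number $\zeta=s/|s|$ has $\Re\zeta\le\frac23$. For this choice, $v_\zeta(re^{i\theta})=1-|s|$ and $v_\zeta(0)\ge\frac13$. Together with the trivial case $|s|<\frac34$, this proves
$$1-|s|\ge c\delta\quad\text{on }\{u<\tfrac12\}.\tag{8}$$

If $u(\theta)<-\frac34$, the same $\zeta$ has $\Re\zeta<-\frac34$, so $|\Im\zeta|<\frac23$. Let $\theta'$ be a nearest point with $u(\theta')\ge0$. Since $|\Im s|\le1$ everywhere, we have $v_\zeta(re^{i\theta'})\ge\frac13$. The second Harnack inequality and (7) give
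$$W\le Cm(1-|s|)\quad\text{on }\{u<-\tfrac34\}.\tag{9}$$

**Step 3: conclusion.** Where $\Re H<0$, we have $|H|<1/R$ and $u\ge\frac34$. So (7) gives item 1.

Where $u\ge-\frac34$, (6) gives $|H|\le8/a$, and items 2 and 4 follow. Where $u<-\frac34$, item 2 follows from (6) and (9), and item 4 follows from (6) and (8).

Item 3 follows from (7) where $u\ge\frac12$. Elsewhere it follows from (6) and (8). ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 1

**Step 1: reduction.** Translate so that $\mathbf z^*=\mathbf 0$, and put $M(\mathbf z)=F(\mathbf z)-\mu\mathbf z$. This map is monotone. Expanding the square and using Assumption 1 shows that it is $L$-Lipschitz.

Let $R=C_0mL$, where $C_0\ge1$ is chosen below. The constants $C$ do not depend on $C_0$. Assume that $\rho_{\rm loc}(\mu,2R)\le\rho$. For each $\lambda\in\hat K(\mu,2R)$, the function $P_\lambda$ is then analytic in $|w|<1/\rho$. By (2), $1+\lambda G$ has no zero there. Put
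$$H=\frac G{1+\mu G}.$$
This function is analytic in the same disc, has degree at most $m$, and vanishes at $0$.

Let $\Re\lambda\ge0$ and $|\lambda|\le R$. Then $\lambda+\mu\in\hat K(\mu,2R)$, so
$$1+\lambda H=\frac{1+(\lambda+\mu)G}{1+\mu G}\ne0.$$
This also holds at poles of $G$, where $H=1/\mu$. Hence $H$ satisfies (4).

With $\mathbf g_t=M(\mathbf z_t)$, equation (1) becomes the identity of power series
$$\hat{\mathbf z}=\hat{\mathbf f}-H\hat{\mathbf g},\tag{10}$$
where $\hat{\mathbf f}=\dfrac{1-\mu H}{1-w}\,\mathbf z_0$. On $|w|=r$ we have $|1-w|\ge\tau\delta$. Item 4 of Lemma 4 and $\mu\le R$ therefore give
$$\|\mathbf f\|_r\le C\delta^{-2}\|\mathbf z_0\|.\tag{11}$$
Since $H(0)=0$, equation (10) determines $\mathbf z$ recursively for any input $(\mathbf f_t)_{t\ge0}$. The next two steps treat arbitrary inputs.

**Step 2: an a priori bound.** Suppose that $\|\mathbf f\|_r$ and $\|\mathbf z\|_r$ are finite. Take $W$ from Lemma 4 and define
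$$I=\int_{\mathbb T}W\|\hat{\mathbf g}\|^2,\qquad E_\pm=\int_{\mathbb T}(\Re H)_\pm\|\hat{\mathbf g}\|^2,\qquad Q=\|\mathbf f\|_r\|\mathbf g\|_r+L\|\mathbf f\|_r^2.$$
By (10),
$$\Re\langle\hat{\mathbf g},\hat{\mathbf z}\rangle=\Re\langle\hat{\mathbf g},\hat{\mathbf f}\rangle-\Re H\,\|\hat{\mathbf g}\|^2.$$
Taking positive parts gives $\Pi\le E_-+Q$. The average of the left side is $\sum_tr^{2t}\mathbf g_t^\top\mathbf z_t\ge0$, which gives $E_+\le E_-+Q$. By item 1 of Lemma 4,
$$\Pi,\ E_+\le CI/R+Q.\tag{12}$$

Now sum Lemma 2 over the functions $\phi_j$. Using (10), the bound $W\le Cm$, item 2, (12) and $L\le R$, we obtain
$$\begin{aligned}I&\le4L^2\int_{\mathbb T}W|H|^2\|\hat{\mathbf g}\|^2+CmL^2\|\mathbf f\|_r^2+CmL\,\Pi\\&\le C\frac{L^2}{R^2}I+Cm\frac{L^2}RE_++CmL(Q+\Pi)\\&\le C_1\frac{mL}RI+C_1mL\,Q.\end{aligned}$$
Choose $C_0=\max(1,2C_1)$. Then $I\le RQ$, and (12) gives $E_+\le CQ$. By item 3,
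$$\|\mathbf g\|_r^2\le CI+\frac{CR}\delta E_+\le\frac{CR}\delta\big(\|\mathbf f\|_r\|\mathbf g\|_r+R\|\mathbf f\|_r^2\big).$$
Thus $\|\mathbf g\|_r\le CR\delta^{-1}\|\mathbf f\|_r$. Equation (10) and item 4 now give
$$\|\mathbf z\|_r\le\Gamma\|\mathbf f\|_r,\qquad\Gamma=C\delta^{-2}.\tag{13}$$

**Step 3: finiteness.** For $\sigma\in[0,1]$, the map $\sigma M$ is monotone and $L$-Lipschitz. Call $\sigma$ *good* if, with $\sigma M$ in place of $M$, every input of finite norm produces a solution of finite norm. Clearly $0$ is good.

Let $\sigma$ be good, and write $\|\cdot\|_{r,T}$ for the norm restricted to $t\le T$. The solution up to time $T$ depends only on the input up to time $T$. So (13) gives $\|\mathbf z\|_{r,T}\le\Gamma\|\mathbf f\|_{r,T}$ for every input.

Let $\mathbf z$ be the solution for a parameter $\sigma'\in[0,1]$ and an input $\mathbf f$ of finite norm. It is also the solution for $\sigma$ with input $\hat{\mathbf f}-(\sigma'-\sigma)H\widehat{M(\mathbf z)}$. Therefore
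$$\|\mathbf z\|_{r,T}\le\Gamma\|\mathbf f\|_r+|\sigma'-\sigma|\,\Gamma L\max_{|w|=r}|H|\;\|\mathbf z\|_{r,T}.$$
If $|\sigma'-\sigma|$ is below a threshold independent of $\sigma$, the last coefficient is at most $\frac12$. Letting $T\to\infty$ shows that $\sigma'$ is good. After finitely many such steps, $1$ is good.

Hence (13) applies to the trajectory of the method. Together with (11), it gives $r^t\|\mathbf z_t\|\le C\delta^{-4}\|\mathbf z_0\|$. Taking the constant of the theorem to be at least $2C_0$ proves (5). ∎

### B.2 Proof of Theorem 2

Let $n=\lfloor(m-2)/4\rfloor\ge4$ and $N=2\cdot4^n$. Let $\mathcal H$ be the space of real trigonometric polynomials of degree at most $N$, with norm $\|\mathbf v\|^2=\int_{\mathbb T}\mathbf v^2$. Call the frequencies $\pm4,\dots,\pm4^n$ *resonant*. They span a subspace $\mathcal E$, with orthogonal complement $\mathcal V$. Let $P_{\mathcal E}$ and $P_{\mathcal V}$ be the orthogonal projections.

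Four resonant frequencies sum to zero only if they cancel in pairs. Expanding the fourth power therefore gives
$$\int_{\mathbb T}\mathbf e^4\le3\|\mathbf e\|^4\qquad(\mathbf e\in\mathcal E).\tag{14}$$

**Step 1: a convex function.** Let $U(x)=\sqrt{1+x^2}-1$, and define
$$\Phi(\mathbf v)=\sup_{\alpha>0}\ \alpha^2\Big(\int_{\mathbb T}U(\mathbf v/\alpha)-1\Big).$$
This function is convex, homogeneous of degree two, and invariant under translations of $\mathbb T$. Since $U(x)\le|x|$,
$$\Phi(\mathbf v)\le\tfrac14\Big(\int_{\mathbb T}|\mathbf v|\Big)^2.\tag{15}$$
We claim that $\nabla\Phi$ is $2$-Lipschitz and that $\Phi$ is $c_0$-strongly convex along $\mathcal E$, where $c_0>0$ is universal.

Put $S(x)=2U(x)-xU'(x)$. Then $S(0)=0$, $S'(x)=x^3(1+x^2)^{-3/2}$ and $S(x)\ge|x|-2$. The derivative in $\alpha$ of the expression defining $\Phi$ is $\alpha(\int_{\mathbb T}S(\mathbf v/\alpha)-2)$.

For $\mathbf v\ne\mathbf 0$, this last integral decreases strictly from $\infty$ to $0$ as $\alpha$ grows. So $\Phi(\mathbf v)>0$, and there is a unique maximizer $\alpha$. It depends smoothly on $\mathbf v$ by the implicit function theorem. With $X=\mathbf v/\alpha$, differentiation gives
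$$\nabla^2\Phi(\mathbf v)[\mathbf e,\mathbf e]=\int_{\mathbb T}U''(X)\mathbf e^2+\frac{\big(\int_{\mathbb T}S'(X)\mathbf e\big)^2}{\int_{\mathbb T}XS'(X)}\qquad(\mathbf e\in\mathcal H).$$
Since $U''\le1$ and $S'(x)^2\le xS'(x)$, this is at most $2\|\mathbf e\|^2$.

The equation $\int_{\mathbb T}S(X)=2$ gives $\int_{\mathbb T}|X|\le4$. So the set $\{|X|>48\}$ has normalized measure at most $\frac1{12}$. For $\mathbf e\in\mathcal E$, (14) and Cauchy–Schwarz show that this set carries at most half of $\|\mathbf e\|^2$. The Hessian along $\mathcal E$ is thus at least $c_0=\frac12U''(48)$. By homogeneity $\Phi$ is $C^1$ at the origin, and the claim follows by integrating along segments.

**Step 2: a minimax problem.** For $\mathbf x\in\mathcal V$ and $\mathbf y\in\mathcal E$, let
$$f_0(\mathbf x+\mathbf y)=\min_{\mathbf e\in\mathcal E}\ \Phi(\mathbf x+\mathbf e)-\langle\mathbf y,\mathbf e\rangle.$$
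This function is convex in $\mathbf x$ and concave in $\mathbf y$. The minimizer solves $P_{\mathcal E}\nabla\Phi(\mathbf x+\mathbf e)=\mathbf y$. By Step 1, its increments satisfy $c_0\|\Delta\mathbf e\|\le2\|\Delta\mathbf x\|+\|\Delta\mathbf y\|$. The field of $f_0$ is
$$F_0(\mathbf x+\mathbf y)=P_{\mathcal V}\nabla\Phi(\mathbf x+\mathbf e)+\mathbf e.$$
It is monotone and $L_0$-Lipschitz, with $L_0$ universal. It vanishes at $\mathbf 0$ and commutes with translations of $\mathbb T$.

Let $\mathbf k$ be the Fejér kernel of degree $N$. Its resonant Fourier coefficients are at least $\frac12$, so $\|P_{\mathcal E}\mathbf k\|^2\ge n/2$. By (15), $\Phi(\mathbf k)\le\frac14$. Fix $\sigma\in(0,1]$ with $\sigma\|\mathbf k\|^2\le\frac12$, and let $\mathbf v$ attain
$$\nu=\min\big\{2\Phi(\mathbf v)+\sigma\|P_{\mathcal V}\mathbf v\|^2:\ \|P_{\mathcal E}\mathbf v\|=1\big\}.$$
Testing with a multiple of $\mathbf k$ gives $0<\nu\le2/n$. The Lagrange condition and Euler's identity give $\nabla\Phi(\mathbf v)=\nu P_{\mathcal E}\mathbf v-\sigma P_{\mathcal V}\mathbf v$. Hence $\mathbf z^\circ=P_{\mathcal V}\mathbf v+\nu P_{\mathcal E}\mathbf v$ has $P_{\mathcal E}\mathbf z^\circ\neq\mathbf 0$ and satisfies
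$$F_0(\mathbf z^\circ)=-\sigma P_{\mathcal V}\mathbf z^\circ+\nu^{-1}P_{\mathcal E}\mathbf z^\circ.\tag{16}$$

**Step 3: the method.** Define $\eta$ by $2/(3\eta)=\nu^{-1}+\sigma$, so that $1/(3\eta)\ge n/4$. For $\omega\in2\pi\mathbb Q\cap(0,\pi/N)$ and $\varepsilon\in(0,\frac12)$, put
$$Y(w)=(1-\varepsilon)\frac{1-w}{1+w}+\frac\varepsilon n\sum_{j=1}^n\frac{1-w^2}{1-2w\cos(4^j\omega)+w^2},$$
$$b=\frac{1-Y}{1+Y},\qquad G=\eta\,\frac{b(2-b)}{1-b}.$$
We have $Y(0)=1$ and $Y(1)=0$. In the unit disc $\Re Y>0$, because $Y$ is a convex combination of functions $(1+\zeta w)/(1-\zeta w)$ with $|\zeta|=1$. Hence $b(0)=0$, $b(1)=1$, and $|b|\le1$ on the closed disc. Also $b'(0)\ge1-2\varepsilon>0$. So $G=B/A$ defines a method of memory at most $4n+2\le m$, with $A(1)=0$ and $h_1\ne0$.

Write $G=\eta(1/q-q)$ with $q=1-b$. On the closed disc, $\Re q\ge0$ and $|q|\le2$. Thus $\Re G<0$ forces $1<|q|\le2$, and then $|G|\le\frac52\eta$. It follows that $A+\lambda B$ has no zero in the closed disc when $\Re\lambda>0$ and $|\lambda|\le1/(3\eta)$. By (2) and compactness,
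$$\rho_{\rm loc}(\mu,n/4)<1\qquad\text{for every }\mu\in(0,1].\tag{17}$$

For $|k|\le N$, put $\lambda_k=-1/G(e^{-ik\omega})$. At resonant $k$ we have $b=-1$, so $\lambda_k=\nu^{-1}+\sigma$. At the other frequencies we arrange that $|\lambda_k|\le\sigma/2$. For $\varepsilon=0$ we have $b(w)=w$, so a small $\omega$ makes these $|\lambda_k|$ at most $\sigma/4$. We then take $\varepsilon$ small.

**Step 4: a cycle.** Consider the Fourier multiplier on $\mathcal H$ with symbol $\sigma$ at resonant frequencies and $\lambda_k+\sigma$ elsewhere. It is a real operator, since $\lambda_{-k}=\bar\lambda_k$. Write it as $\mathbf S+\mathbf T$, with $\mathbf S$ symmetric and $\mathbf T$ skew. Then $\mathbf S\succeq\frac\sigma2\mathbf I$. Both parts have norm at most $2$ and preserve $\mathcal V$ and $\mathcal E$.

For $t\in\mathbb Z$, put
$$\mathbf z_t^\circ=\mathbf z^\circ(\cdot+t\omega),\qquad\mathbf g_t^\circ=(F_0+\mathbf S+\mathbf T)(\mathbf z_t^\circ).$$
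The sequence $\mathbf z_t^\circ$ is periodic and not constant. By (16), the $k$-th Fourier coefficient of $\mathbf g_t^\circ$ is $\lambda_k$ times that of $\mathbf z_t^\circ$. Hence $\sum_j(a_j\mathbf z^\circ_{t-j}+b_j\mathbf g^\circ_{t-j})=\mathbf 0$ for all $t$, where $a_j$ and $b_j$ are the coefficients of $A$ and $B$.

To restore the minimax form, we use two copies of $\mathcal H$ and one extra coordinate. For $\lambda\in[\frac12,1]$, define
$$F_1(\mathbf z,\mathbf z',\xi)=\big(F_0(\mathbf z)+\mathbf S\mathbf z+\mathbf T\mathbf z',\ \ F_0(\mathbf z')+\mathbf S\mathbf z'+\mathbf T\mathbf z,\ \ \lambda\xi\big).$$
This field is $\frac\sigma2$-strongly monotone and $(L_0+4)$-Lipschitz. Let $D=P_{\mathcal V}-P_{\mathcal E}$ and $\mathbf D=\operatorname{diag}(D,-D,1)$. Then $\mathbf DF_1$ is the gradient of
$$f_0(\mathbf z)-f_0(\mathbf z')+\tfrac12\langle\mathbf z,D\mathbf S\mathbf z\rangle-\tfrac12\langle\mathbf z',D\mathbf S\mathbf z'\rangle+\langle\mathbf z,D\mathbf T\mathbf z'\rangle+\tfrac\lambda2\xi^2.$$
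So $F_1$ is the field of a minimax problem whose minimizing player controls the $+1$ eigenspace of $\mathbf D$.

**Step 5: reaching the cycle from rest.** Let $Z(w)=\sum_{t\ge0}\mathbf z_t^\circ w^t$ and $J(w)=\sum_{t\ge0}\mathbf g_t^\circ w^t$. By Step 4, $AZ+BJ$ is a polynomial. Since $A$ and $B$ are coprime, Bézout's identity lets us cancel it by adding polynomials to $Z$ and $J$. We obtain sequences $\bar{\mathbf z}_t$ and $\bar{\mathbf g}_t$ that agree with the cycle from some time $T$ on and satisfy
$$\bar{\mathbf z}_t=-\sum_{k=1}^th_k\bar{\mathbf g}_{t-k}\qquad(t\ge0).$$
The defects $\mathbf d_t=\bar{\mathbf g}_t-(F_0+\mathbf S+\mathbf T)(\bar{\mathbf z}_t)$ vanish for $t\ge T$. The extra coordinate will supply them.

Since $h_1\ne0$, the polynomial $p_t$ has degree exactly $t$. Excluding countably many values, we can choose $\lambda\in[\frac12,1]$ so that the numbers $p_t(\lambda)$ are distinct and nonzero. By (17), they tend to $0$. So there is a smooth, compactly supported function $\chi$ on $\mathcal H^2\times\mathbb R$ such that:

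- for each $t<T$, we have $\mathbf D\nabla\chi=(\mathbf d_t,\mathbf d_t,0)$ near $(\mathbf 0,\mathbf 0,p_t(\lambda))$;
- $\chi=0$ near the compact set formed by the origin and the points $(\mathbf 0,\mathbf 0,p_t(\lambda))$ with $t\ge T$.

For large $\Xi$, put $F=F_1+\mathbf D(\nabla\chi)(\cdot/\Xi)$. Then $\mathbf DF$ is again a gradient, and the added term has Lipschitz constant $\mathcal O(1/\Xi)$. So $F$ is the field of a $\mu$-strongly-convex strongly-concave, $L$-smooth function, with $\mu=\sigma/4$ and $L=L_0+5$. Its equilibrium is the origin.

Start the method at $(\mathbf 0,\mathbf 0,\Xi)$. The sequence $\bar{\mathbf z}_t$ is bounded, so $\bar{\mathbf z}_t/\Xi$ is uniformly small. By induction on $t$, the iterates are
$$(\bar{\mathbf z}_t,\ \bar{\mathbf z}_t,\ \Xi\,p_t(\lambda)).$$
They approach the periodic orbit $(\mathbf z_t^\circ,\mathbf z_t^\circ,0)$.

Finally, $\mu\le m/24\le n/4$, and $L$ is universal. So (17) gives the first assertion with $c=1/(24L)$. ∎

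### B.3 Proofs for Other Results

*Proof of Corollary 1.* The first inequality is $\rho_{\rm loc}\le\rho_{\rm glob}$. The second follows from Theorem 1 with $\tau=\frac12$, because $1-\sqrt\rho\ge(1-\rho)/2$. ∎

*Proof of Corollary 2.* For $\lambda\in K$, the function $P_\lambda=\Psi/((1-w)(\Psi-\lambda))$ is analytic in $|w|<1/\rho(K)$. The proof of Theorem 1 therefore applies with $m$ replaced by a constant, once we check the two bounds on $V$ in Step 1 of Appendix A.3. Here
$$s=1+\frac{2a}{\Psi-\mu-a}.$$
This function is injective and bounded by $\frac54$, which gives the area bound.

Since $K$ is convex, so is the curve $\theta\mapsto\Psi(re^{i\theta})$ (Pommerenke, 1975, Chapter 2). It avoids the disc of radius $a$ about $\mu+a$, which lies in $K$. By convexity, its part within distance $2^ka$ of $\mu+a$ has length at most $2\pi2^ka$. Hence
$$\int|u'|\,dx\le\sum_{k\ge1}\frac{2a\cdot2\pi2^ka}{(2^{k-1}a)^2}=16\pi.\qquad∎$$
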